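# When Is Parameter Estimation via K-Median Clustering Lossless?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the estimation method of Mo and Duarte, $K$ spikes are blurred by the correlation function of a parametric dictionary, and $K$-median clustering reduces the result to $K$ centroids and $K$ masses. The centroids are biased unless the spikes are well separated. We ask for which correlation functions these $2K$ numbers nevertheless determine the spikes. Among even, positive, continuous functions with a finite first moment, this holds for every $K$ exactly when the function is strictly totally positive. For every other function, and every sufficiently large $K$, two different spike trains share a clustering output. For strictly log-concave functions the shared output can be taken to be globally optimal. In particular, the Gaussian is the only lossless function with all exponential moments, and the two-sided exponential is not lossless. In the lossless case we remove the bias by a linear program, whose error has the optimal order in the noise level without any condition on separation or dynamic range.

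**Keywords:** parameter estimation; $K$-median clustering; earth mover's distance; total positivity; Pólya frequency function

## 1. Introduction

A parametric dictionary represents a signal with $K$ unknown parameters as a train of $K$ spikes. Correlating the signal with the dictionary gives a *proxy*, which is the spike train convolved with a correlation function $\lambda$. Mo and Duarte [1] estimate the parameters by $K$-median clustering of the proxy. The optimal centroids, weighted by the cluster masses, form its best $K$-sparse approximation in earth mover's distance (EMD) [2].

This approximation can be far from the spike train. Close spikes are pushed apart, and a weak spike may receive no centroid. However, both the train and the approximation are described by $2K$ numbers, so clustering might distort the parameters without destroying any information. We determine the correlation functions for which this happens.

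### 1.1 Prior Work

The guarantees in [1] bound the distance from the centroids to the parameters, under a separation condition that depends on the dynamic range. The bias of hard clustering is well documented [3, 4, 5], and the local minima of $K$-means have been described for separated mixtures [6]. These works use the centroids themselves as estimates.

Total positivity is known to be *sufficient* for recovering positive spikes from a few linear samples without separation [7, 8, 9]. The underlying theory is that of Chebyshev systems [10]. The optimal dependence on noise for finite mixtures was found in [11, 12].

Schoenberg [13] classified the totally positive convolution kernels, and Schoenberg and Whitney [14] determined when their minors are strictly positive. Total positivity constrains the minors at all sample points. Losslessness appears much weaker, because the clustering chooses its own sample points and the amplitudes are positive. We know of no earlier result that derives total positivity from a property of clustering.

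### 1.2 Contribution

Our main result is that strict total positivity is *necessary* for lossless clustering, with no smoothness assumption on $\lambda$. Sufficiency follows from a classical zero count, so this gives a complete classification. For strictly log-concave $\lambda$, we show that the classification is unchanged if only EMD-optimal approximations are allowed. We also give a stable convex decoder that uses only the clustering output.

### 1.3 Organization

Section 2 fixes the model and recalls the facts we need. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Background

### 2.1 Correlation Functions and Proxies

As in the analysis of [1], the parameter is continuous and the proxy is nonnegative. Throughout, $\lambda:\mathbb R\to(0,\infty)$ is even and continuous, with $\int\lambda=1$ and $\int|x|\lambda<\infty$. We write $\Lambda(x)=\int_{-\infty}^x\lambda$ and $T=1-\Lambda$.

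A *$K$-train* is a nonzero positive measure $\mu$ with at most $K$ atoms. Its proxy is $v_\mu=\lambda*\mu$, with cumulative function $F_\mu=\Lambda*\mu$. The proxy always determines the train, because $\hat\lambda\ne0$ near the origin and $\hat\mu$ is entire. Any loss of information is therefore caused by clustering.

### 2.2 K-Median Clustering

Centroids $q_1<\dots<q_K$ have the *skeleton*
$$x_{2i-1}=q_i,\qquad x_{2i}=(q_i+q_{i+1})/2 .$$
With $x_0=-\infty$ and $x_{2K}=\infty$, these points cut the line into $2K$ *half-cells*. The clustering cost and its gradient are
$$J_\mu(q)=\int\min_i|x-q_i|\,v_\mu(x)\,dx,\qquad \partial_iJ_\mu=2F_\mu(x_{2i-1})-F_\mu(x_{2i-2})-F_\mu(x_{2i}).\tag{1}$$
The zeros of the gradient are the fixed points of the Lloyd iteration in [1, Algorithm 1]. At a fixed point, let $m_i=F_\mu(x_{2i})-F_\mu(x_{2i-2})$. We call $\sum_i m_i\delta_{q_i}$ a *summary* of $\mu$. The summaries at global minimizers are the EMD-optimal $K$-sparse approximations of $v_\mu$.

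We say that $\lambda$ is **lossless at $K$** if no two distinct $K$-trains share a summary with $K$ centroids.

The minimizers of $J_\mu$ form a nonempty compact set of configurations with distinct centroids. Indeed, the cost extends continuously, with values in $(0,\infty]$, to repeated and infinite centroids, and such configurations can be strictly improved because $v_\mu>0$. By the same compactness, if $\mu_n\to\mu$ weakly with uniformly bounded supports, then the minimizers for $\mu_n$ approach those for $\mu$. For even measures, both statements also hold within the class of symmetric configurations.

### 2.3 Total Positivity

The function $\lambda$ is *strictly totally positive* if $\det[\lambda(x_i-\theta_j)]>0$ for all strictly increasing tuples $x,\theta$ of equal length. By [13, 14], for even $\lambda$ this is equivalent to
$$\hat\lambda(\xi)=e^{-\gamma\xi^2}\prod_i(1+\rho_i\xi^2)^{-1},\qquad \gamma\ge0,\quad\rho_i\ge0,\quad\sum_i\rho_i<\infty,\tag{2}$$
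with $\hat\lambda$ not a rational function.

Let $\sigma\ne0$ be a signed measure consisting of a bounded density and finitely many atoms. It has *at most $r$ sign changes* if $\mathbb R$ splits into $r+1$ intervals on each of which $\sigma$ has one sign.

**(Z)** If $\lambda$ is strictly totally positive and $\sigma$ has at most $r$ sign changes, then $\lambda*\sigma$ has at most $r$ distinct zeros.

To see this, keep only the intervals $I_l$ on which $\sigma\neq0$. The determinant of $[\int_{I_l}\lambda(\theta_i-x)\,d|\sigma|(x)]$ is an integral of positive determinants, so no signed sum of its columns vanishes.

A space of continuous functions on $(0,\infty)$ with basis $f_1,\dots,f_d$ is *weak Chebyshev* if $\det[f_i(\theta_l)]$ does not take both signs on increasing tuples. Such a space has two properties [15].

**(W1)** Every element has at most $d-1$ sign changes.

**(W2)** Given fewer than $d$ points, some nonzero element is alternately nonnegative and nonpositive on the intervals that they cut out.

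These are proved in [15] on compact intervals. They extend to $(0,\infty)$ by exhaustion and compactness of the unit sphere of the space.

## 3. Lossless Clustering for Parameter Estimation

### 3.1 The Role of the Correlation Function

The following theorem is proved in Appendix A.

**Theorem 1.** *The following are equivalent.*

*(a) $\lambda$ is lossless at every $K$.*

*(b) $\lambda$ is lossless at infinitely many $K$.*

*(c) $\lambda$ is strictly totally positive, that is, $\hat\lambda$ has the form (2) and is not rational.*

Under (c), even a poor fixed point of the Lloyd iteration determines all parameters and amplitudes. Otherwise, for every sufficiently large $K$, no processing of the summary can always recover them.

The proof of necessity uses reflection. If an asymmetric train has a symmetric summary, then its mirror image has the same summary. Moving a spike from $\theta$ to $-\theta$ reverses its contribution to the odd part of the proxy, so positive spikes can imitate arbitrary signed coefficients. A degree argument, modeled on Krasnosel'skii's bifurcation theorem [16], then turns losslessness into a sign condition on one determinant for each $K$. We show that these conditions force exponential decay and then (2). The last step adapts Schoenberg's idea of deconvolving polynomials [13].

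### 3.2 EMD-Optimal Sparse Approximation

One might hope that global optimization avoids the ambiguity. The next theorem, proved in Appendix B, shows that it does not for strictly log-concave functions.

**Theorem 2.** *Suppose that $\log\lambda$ is strictly concave and that (c) fails. Then, for every sufficiently large $K$, the proxies of two distinct $K$-trains have a common EMD-optimal $K$-sparse approximation.*

### 3.3 Effect of Compression and Noise

Let $\mu$ be a $K$-train of mass one in a compact interval $\Theta$. Discretization, compression and noise replace $v_\mu$ by a probability measure $\tilde v$. We assume only that its cumulative function satisfies
$$\|\tilde F-F_\mu\|_\infty\le\varepsilon .$$
Take any fixed point $q$ of $K$-median clustering for $\tilde v$, with ties broken arbitrarily and with cluster masses $m_i$. Set $y_{2i}=m_1+\dots+m_i$ and $y_{2i-1}=y_{2i}-m_i/2$. The decoder is the following linear program over probability measures $\nu$ on $\Theta$:
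$$\min_\nu\ J_\nu(q)\quad\text{subject to}\quad|F_\nu(x_j)-y_j|\le\varepsilon,\qquad j=1,\dots,2K-1.\tag{3}$$
Among the measures that could have produced the summary, it selects the one with the lowest clustering cost. Appendix C proves the following guarantee.

**Theorem 3.** *Assume (c), and suppose that $m_i\ge m>0$ for all $i$ and that $0\le\varepsilon\le m/8$. Every solution $\mu^\star$ of (3) is a $K$-train and satisfies*
$$\Big|\int\psi\,d(\mu^\star-\mu)\Big|\le C\varepsilon\|\psi\|_{C^{2K}(\Theta)}\quad\text{for all }\psi\in C^{2K}(\Theta),\qquad \mathrm{EMD}(\mu^\star,\mu)\le C\varepsilon^{1/(2K-1)}.$$
*The constant $C$ depends only on $\lambda,K,\Theta,m$. In particular, $\mu^\star=\mu$ when $\varepsilon=0$.*

The number $m$ is read from the summary, and the amplitudes of $\mu$ may be arbitrarily small. The exponent cannot be improved even with access to all of $\tilde v$, by the standard construction in [11, 12]: take two $K$-trains whose first $2K-2$ moments agree and scale their locations by $t$. Their EMD is of order $t$, while their cumulative proxies differ by $O(t^{2K-1})$.

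## 4. Examples

**Lossless functions.** The Gaussian, the hyperbolic secant and the logistic density satisfy (c). So does the normalized function $x/\sinh x$, which is the autocorrelation of a hyperbolic secant pulse.

**Fast decay.** A factor with $\rho_i>0$ gives $\hat\lambda$ a pole. Hence the only functions satisfying (c) that have all exponential moments are Gaussians. For example, a mixture of two centered Gaussians of different widths fails (c). Theorem 2 applies to $\lambda\propto e^{-|x|^p}$ for every $p>1$ other than $2$. Faster decay improves the bounds of [1], but it does not ensure losslessness.

**Exponential decay.** The model $\lambda(x)=\frac12e^{-|x|}$ used in [1, Theorem 3] has a rational transform. For large $Z$ and small $\epsilon$, the trains
$$\delta_0+3\epsilon\,\delta_{Z+\ln2}\qquad\text{and}\qquad\delta_0+\epsilon\,\delta_Z+2\epsilon\,\delta_{Z+\ln4}$$
have equal masses and equal proxies on $(-\infty,Z]$. By Section A.2, they share an optimal summary with three centroids.

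## 5. Discussion and Conclusions

Whether the bias of $K$-median clustering can always be undone is decided by the total positivity of the correlation function. When it can, the $2K$ numbers of a summary support the same order of accuracy as the whole proxy.

The results have some limits. The ambiguous trains contain weak spikes, and we do not classify the functions that are lossless at bounded dynamic range. The threshold on $K$ is not explicit in general. Without strict log-concavity, the shared summary is shown only to be a fixed point, except in the rational case. Finally, the line cannot be replaced by a circle. There, $K$ equal equispaced spikes and their shift by half a spacing share a fixed point for every even correlation function.

## Appendix A. Proof of Theorem 1

Clearly (a) implies (b). Section A.1 shows that (c) implies (a), and Section A.2 shows that a rational transform of the form (2) violates (b). The remaining sections derive (2) from (b).

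### A.1 Sufficiency

If $\mu\ne\mu'$ share a summary, then $v_\mu-v_{\mu'}$ has integral zero over each half-cell. It therefore has $2K$ distinct zeros. But $\mu-\mu'$ has at most $2K$ atoms, hence at most $2K-1$ sign changes. This contradicts (Z).

### A.2 Rational Transforms

Suppose that (2) holds with $\gamma=0$ and exactly $N$ positive $\rho_i$. On $(-\infty,0]$, the function $\lambda$ belongs to a translation-invariant space of exponential polynomials of dimension $N$. Thus $\lambda(x-\theta)=\sum_{l=1}^N g_l(x)h_l(\theta)$ for $x\le\theta$.

Let $K\ge N+2$, and let $Z$ exceed every centroid of every minimizer of $J_{\delta_0}$. Choose a nonzero signed measure $\sigma=\sigma^+-\sigma^-$ on $N+2$ points of $[Z,\infty)$ that annihilates $1,h_1,\dots,h_N$. Then $\delta_0+\epsilon\sigma^\pm$ are distinct $K$-trains with equal masses and equal proxies on $(-\infty,Z]$.

On $\{q_K<Z\}$ their cluster masses agree and their costs differ by a constant. For small $\epsilon$, this set contains all minimizers of both costs. The trains therefore share an optimal summary, and (b) fails.

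### A.3 A Nondegenerate Symmetric Fixed Point

Let $K\ge5$ and $k=\lfloor K/2\rfloor$. For $0<p_1<\dots<p_k$, let $q(p)$ consist of the points $\pm p_i$, together with $0$ if $K$ is odd. Write $J_\mu(p)=J_\mu(q(p))$ and $E_\mu=\nabla_pJ_\mu$. The subscripts $0$ and $\tau$ will stand for the measures $\delta_0$ and $\delta_\tau+\delta_{-\tau}$.

Put $b_i=(p_i+p_{i+1})/2$ and $b_k=\infty$. Put $b_0=0$ for even $K$ and $b_0=p_1/2$ for odd $K$. By (1),
$$E_{0,i}(p)=2\big(2\Lambda(p_i)-\Lambda(b_{i-1})-\Lambda(b_i)\big),\qquad E_\tau\to-2e_k\quad(\tau\to\infty),\tag{4}$$
where $e_k$ is the last coordinate vector and the convergence is locally uniform.

Let $\mathcal P$ be the compact set of minimizers of $J_0(p)$. The equations $E_{0,i}=0$ for $i=k,\dots,2$ successively determine $p_{k-1},\dots,p_1$ from $p_k$. Since $\Lambda^{-1}$ is $C^1$, the vector $p$ is a Lipschitz function of $p_k$ on $\mathcal P$. Let $p^*$ be the element of $\mathcal P$ with the largest $p_k$.

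**Lemma 1.** *For every sufficiently large $\tau$, there are $\eta_n\downarrow0$ and $p^n\to p^*$ such that $p^n$ is a zero of $E_0+\eta_nE_\tau$ with invertible Jacobian.*

*Proof.* By (4), uniformly for $p\in\mathcal P$ as $\tau\to\infty$,
$$J_\tau(p)-J_\tau(p^*)=2(p_k^*-p_k)+o(1)\,|p-p^*|.$$
So for large $\tau$, the point $p^*$ is the only minimizer of $J_\tau$ on $\mathcal P$. Let $p^\eta$ minimize $J_0+\eta J_\tau$. Its limit points as $\eta\downarrow0$ lie in $\mathcal P$, and $J_\tau(p^\eta)\le J_\tau(p^*)$. Hence $p^\eta\to p^*$.

The Jacobian of $E_0$ is tridiagonal with off-diagonal entries $-\lambda(b_i)\ne0$, so its first $k-1$ rows are independent. By (4), the map $(p,\eta)\mapsto E_0+\eta E_\tau$ has rank $k$ at $(p^*,0)$ for large $\tau$. Its zero set is locally a $C^1$ curve. By Sard's theorem in one variable, almost every number is a regular value of the coordinate $\eta$ on this curve. At such values the Jacobian in $p$ is invertible. ∎

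### A.4 Reflection

Let $0=z_0<\dots<z_{K-1}$ be the nonnegative skeleton points of $q(p)$. Define $\phi_p:\mathbb R\to\mathbb R^K$ by
$$\phi_p(\theta)_j=\Lambda(\theta+z_j)+\Lambda(\theta-z_j)-1 .$$
This function is odd and $C^1$. The $j$th entry of $\int\phi_p\,d\mu$ is the mass of $v_\mu$ on $(z_j,\infty)$ minus its mass on $(-\infty,-z_j)$. For $0<\theta_4<\dots<\theta_K<\tau$, form the square matrix
$$M(p,\theta)=\big[\phi_p'(0),\ \phi_p(\tau),\ \phi_p'(\tau),\ \phi_p(\theta_4),\dots,\phi_p(\theta_K)\big].$$

**Lemma 2.** *If $\lambda$ is lossless at $K$ and $\tau$ is sufficiently large, then $\det M(p^*,\cdot)$ does not take both signs.*

*Proof.* Suppose that it is positive at $\theta(0)$ and negative at $\theta(1)$. Join these tuples by the segment $\theta(s)$. By Lemma 1, there are $\eta>0$ and a closed ball $U$, with center $\bar p$, such that:

- $\bar p$ is the only zero of $E=E_0+\eta E_\tau$ in $U$, and it is nondegenerate;
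- $\det M(p,\theta(0))>0>\det M(p,\theta(1))$ for all $p\in U$.

For $y$ in the closed unit ball $B\subset\mathbb R^K$ and small $\epsilon>0$, define the $K$-train
$$\mu_{y,s}=\delta_{\epsilon y_1}+(\eta+\epsilon y_2)\,\delta_{\tau+\epsilon y_3/\eta}+\eta\,\delta_{-\tau}+\epsilon\sum_{i=4}^K|y_i|\,\delta_{\operatorname{sign}(y_i)\theta_i(s)}.$$
It is weakly continuous in $(y,s)$, and for small $\epsilon$ it is even only when $y=0$. On $U\times B$ consider
$$G_s(p,y)=\Big(E_{\mu_{y,s}}(p),\ \epsilon^{-1}\!\int\phi_p\,d\mu_{y,s}\Big).$$
Since $\phi_p$ is odd, $G_s$ converges uniformly in $(p,y,s)$ to $(E(p),M(p,\theta(s))y)$ as $\epsilon\to0$.

For $s=0,1$, this limit has the single zero $(\bar p,0)$, and its Brouwer degree is the sign of $\det DE(\bar p)\det M(\bar p,\theta(s))$. Thus $G_0$ and $G_1$ have opposite degrees for small $\epsilon$, and some $G_s$ vanishes on the boundary of $U\times B$. Its first component does not vanish on $\partial U\times B$. So it has a zero with $|y|=1$.

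At this zero, the second component says that mirror-image half-cells have equal masses. By (1), the derivatives of the cost at $p_i$ and $-p_i$ are then opposite, and the derivative at a central centroid is zero. The first component says that the derivatives at $p_i$ and $-p_i$ are equal. Hence all of them vanish.

The train $\mu_{y,s}$ is not even but has an even summary. It shares that summary with its mirror image, a contradiction. ∎

### A.5 A Weak Chebyshev Space

From now on assume (b), let $K$ range over the values at which $\lambda$ is lossless, and take $p=p^*$. The minimal cost tends to zero as $K\to\infty$. Since $\lambda>0$, every open interval eventually contains a centroid. Consequently:

**(D)** A fixed finite family of linearly independent continuous functions on $[0,\infty)$ is independent on $\{z_j\}$ for all large $K$.

We apply (D) to $\lambda$ together with independent even exponential polynomials. Such a family is independent, because a nonzero exponential polynomial is not integrable on $\mathbb R$.

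For $a\in\mathbb R^K$ let $f_a=\langle a,\phi_{p^*}\rangle$. Then
$$f_a'=\lambda*\sum_ja_j(\delta_{z_j}+\delta_{-z_j}),\qquad f_a'(0)=2\sum_ja_j\lambda(z_j),\qquad f_a(\infty)=\sum_ja_j.\tag{5}$$
Taking Fourier transforms shows that $a\mapsto f_a$ is injective. Define
$$V_1=\{f_a:f_a'(0)=0\},\qquad V_2=\{f\in V_1:f(\infty)=0\}.$$
By (D), for large $K$ we have $\dim V_2=K-2$, and some $f_*\in V_1$ has $f_*(\infty)=1$.

**Lemma 3.** *For large $K$, the space $V_2$ contains a weak Chebyshev space $W$ of dimension $K-3$.*

*Proof.* We first show that the first three columns of $M(p^*,\theta)$ are independent for arbitrarily large $\tau$. Otherwise the functionals $f(\tau)$ and $f'(\tau)$ are dependent on $V_1$ for all large $\tau$. For $f\in V_2$, the quotient $f/f_*$ is then eventually constant, hence eventually zero. So $f$ has compact support.

By (5), for every $f_a\in V_2$ the product $\hat\lambda(\xi)\sum_ja_j\cos(z_j\xi)$ then extends to an entire function of exponential type. In particular, $\hat\lambda$ extends meromorphically. An entire quotient of functions of exponential type has exponential type. So if $\hat\lambda$ were entire, the Paley–Wiener theorem would make $\lambda$ compactly supported, which it is not.

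Fix a pole $\xi_0$ of $\hat\lambda$, independently of $K$. It is nonreal, and $\sum_ja_j\cos(z_j\xi_0)=0$ for all $f_a\in V_2$. Hence $1$, $\lambda(x)$ and $\cos(\xi_0x)$ are dependent on $\{z_j\}$. For large $K$ this contradicts (D).

Now let $\tau\to\infty$ through values at which the three columns are independent. Choose an orthonormal basis $a^4,\dots,a^K$ of their orthogonal complement. The determinant $\det[f_{a^i}(\theta_l)]$ is a nonzero constant multiple of $\det M(p^*,\theta)$. By Lemma 2 it does not take both signs on increasing tuples in $(0,\tau)$.

Along a subsequence the bases converge, and their limit spans a weak Chebyshev space $W$ on $(0,\infty)$. Since $\phi_{p^*}(\tau)\to(1,\dots,1)$, we have $W\subset V_2$. ∎

### A.6 Decay of the Correlation Function

**Lemma 4.** *There are $C,\alpha>0$ with $T(t)\le Ce^{-\alpha t}$ for $t\geq 0$. Moreover, $p_k^*=O(\log K)$.*

*Proof.* Fix one large $K$ and put $L=z_{K-1}$. For $f=f_a\in W$, let $H(u)=-\sum_ja_j(z_j-|u|)_+$. Since $\sum a_j=0$, we have $f=(T*H)''$ and $|f(\theta)|\le C\int_{\theta-L}^{\theta+L}\lambda$. The finite first moment justifies two integrations by parts, which give
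$$\ell_t(f):=\int_t^\infty(\theta-t)f(\theta)\,d\theta=(T*H)(t).$$
As $H$ is even and $T(u)+T(-u)=1$, we have $\ell_0(f)=\frac12\int H$.

Suppose that $T(t_n+L)/T(t_n-L)\to1$ for some $t_n\to\infty$. By monotonicity of $T$, it follows that $\ell_{t_n}/T(t_n)\to2\ell_0$ on $W$.

By (W2), $W$ contains a nonzero nonnegative function, so $\ell_0\ne0$ on $W$. Choose a basis $f_1,\dots,f_d$ with $f_1,\dots,f_{d-1}\in\ker\ell_0$. Integrate $\det[f_i(\theta_l)]$ in $\theta_d$ against $(\theta_d-t_n)_+/T(t_n)$ and let $n\to\infty$. The limit shows that $\ker\ell_0$ is weak Chebyshev. It has dimension $K-4\ge1$, so it contains a nonzero nonnegative function. This contradicts the definition of $\ell_0$.

Hence $\limsup_{t\to\infty}T(t+L)/T(t-L)<1$, which gives exponential decay.

For the second claim, deleting the centroids $\pm p_k^*$ raises the cost by at most
$$4\int_{b_{k-1}}^\infty(x-b_{k-1})\lambda(x)\,dx\le C'e^{-\alpha p_k^*/2}.$$
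The remaining centroids leave a free interval of length $1/k$ in $[0,1]$. Insert its midpoint and the mirror image of that point. On the middle quarter of the interval, the distance to the nearest centroid drops by at least $1/(4k)$. The cost therefore drops by at least $\min_{[0,1]}\lambda/(16k^2)$. Minimality of $p^*$ gives $p_k^*=O(\log K)$. ∎

### A.7 The Product Formula

By Lemma 4, $\mathcal L(s)=\int e^{sx}\lambda(x)\,dx$ is analytic for $|\operatorname{Re}s|<\alpha$. Write $1/\mathcal L(s)=\sum_l\beta_ls^{2l}$ near $0$. With $n=2K$, define
$$P(x)=\prod_{j=0}^{K-1}(x^2-z_j^2),\qquad Q=\sum_l\beta_lP^{(2l)}.$$
Convolution with $\lambda$ acts on polynomials as $\mathcal L(d/dx)$, so $\lambda*Q=P$. Each $f_a\in W$ is odd and decays exponentially. By (5),
$$2\int_0^\infty f_aQ'=-\int_{\mathbb R}f_a'Q=-2\sum_ja_jP(z_j)=0 .$$
If $Q'$ had fewer than $K-3$ sign changes in $(0,\infty)$, then (W2) would give a nonzero $f\in W$ with $fQ'\ge0$, which is impossible. Since $Q'$ is odd of degree $2K-1$,
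$$Q'(x)=nx\prod_{i=1}^{K-1}(x^2-n^2r_{K,i}),\qquad r_{K,3}\ge r_{K,4}\ge\dots>0,$$
where $r_{K,1},r_{K,2}$ are real or complex conjugate.

Let $c_m$ be the $m$th elementary symmetric function of the $z_j^2$. The coefficient of $w^l$ in $\prod_i(1-r_{K,i}w)$ is
$$\sum_{m=0}^l(-1)^mc_m\,\beta_{l-m}\,\frac{(n-2m)!}{(n-2l-1)!\;n^{2l+1}} .$$
By Lemma 4, the term with index $m\geq1$ is $O((\log^2K/K)^m)$. So this coefficient tends to $\beta_l$. By Newton's identities, each power sum $S_m=\sum_ir_{K,i}^m$ converges as $K\to\infty$.

The two exceptional numbers are bounded. If they are real, their squares are at most $S_2$. If they are conjugate, the pigeonhole principle gives $1\le m\le6$ with $\cos(m\arg r_{K,1})\ge\frac12$, and then $|r_{K,1}|^m\le S_m$. Convergence of $S_1$ now bounds $\sum_{i\ge3}r_{K,i}$, and therefore $r_{K,i}\le C/i$ for $i\geq3$.

Pass to a subsequence along which $r_{K,i}\to\rho_i$ for every $i$. Dominated convergence gives $S_m\to\sum_i\rho_i^m$ for $m\ge2$. Fatou's lemma gives $\sum_i|\rho_i|<\infty$ and $S_1\to\gamma+\sum_i\rho_i$ with $\gamma\ge0$. Since power sums determine coefficients,
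$$\sum_l\beta_lw^l=R(w):=e^{-\gamma w}\prod_i(1-\rho_iw).$$
The function $R$ is entire, so $R(s^2)\mathcal L(s)=1$ throughout the strip. In particular, $R(-\xi^2)\hat\lambda(\xi)=1$ for real $\xi$, and no $\rho_i$ is negative.

### A.8 Exclusion of Nonreal Factors

It remains to exclude a nonreal pair $\rho_1=\bar\rho_2$. Such a pair gives the meromorphic function $\mathcal L(s)=1/R(s^2)$ a nonreal pole $s_0$ with $\operatorname{Re}s_0>0$. For $f_a\in V_2$ and $s$ in the strip, (5) gives
$$\int_{\mathbb R}e^{s\theta}f_a(\theta)\,d\theta=-\frac{2A(s)\mathcal L(s)}{s},\qquad A(s)=\sum_ja_j\cosh(sz_j).\tag{6}$$
Require $A$ to cancel the finitely many poles of $\mathcal L$ in the real interval $(0,\operatorname{Re}s_0]$.

Apply (D) to $1$, $\lambda$, the derivatives $\partial_s^l\cosh(sx)$ that express these requirements, and the real and imaginary parts of $\cosh(s_0x)$. For large $K$, the elements of $V_2$ that meet the requirements attain every complex value of $A(s_0)$. Since $W$ has real codimension one in $V_2$, some $f\in W$ meets them with $A(s_0)\ne0$.

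By (W1), $f$ has one sign near $+\infty$. Landau's theorem [17, Ch. II, §5] states that for such a function the abscissa of convergence of $\int_0^\infty e^{s\theta}f(\theta)\,d\theta$, if finite, is a singular point. The integral over $(-\infty,0)$ is analytic for $\operatorname{Re}s>0$, and (6) has no singularity in $(0,\operatorname{Re}s_0]$. The abscissa therefore exceeds $\operatorname{Re}s_0$. This contradicts the pole of (6) at $s_0$.

Thus all $\rho_i$ are nonnegative, which proves (2). By Section A.2 the transform is not rational, so (c) holds. ∎

## Appendix B. Proof of Theorem 2

First, $\delta_0$ has only one fixed point. Uniqueness of this kind is classical [18], and we include the short argument. Suppose that $q,q'$ are fixed points and that $d=\max_i(q_i'-q_i)>0$ is attained at $i$. Let $C_i$ and $C_i'$ be the corresponding clusters. The endpoints of $C_i'$ are at most those of $C_i+d$. Since $\lambda(x+d)/\lambda(x)$ is strictly decreasing, the medians with weight $\lambda$ satisfy
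$$q_i'\le\operatorname{med}(C_i+d)<\operatorname{med}(C_i)+d=q_i+d,$$
a contradiction. The unique fixed point is therefore $q^*=q(p^*)$.

Second, the Hessian of $J_{\delta_0}$ at $q^*$ is positive definite. By (1), it has nonpositive off-diagonal entries and row sums
$$2\lambda(x_{2i-1})-\lambda(x_{2i-2})-\lambda(x_{2i}),\qquad \lambda(\pm\infty)=0 .$$
The function $\lambda\circ\Lambda^{-1}$ is strictly concave on $[0,1]$, because its right derivative is $(\log\lambda)'_+\circ\Lambda^{-1}$. At a fixed point, $\Lambda(x_{2i-1})$ is the mean of $\Lambda(x_{2i-2})$ and $\Lambda(x_{2i})$. So the row sums are positive, and the Hessian is strictly diagonally dominant.

Now let $\mu$ be supported in a fixed bounded set and be sufficiently close to $\delta_0$. Then $J_\mu$ is strictly convex on a fixed ball around $q^*$, and this ball contains all its minimizers. Any fixed point in the ball is therefore globally optimal.

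Appendix A uses losslessness only through Section A.2 and Lemma 2. The summaries in Section A.2 are already optimal. In Lemma 2, with $K$ and $\tau$ fixed, we may take $\eta$ and $\epsilon$ arbitrarily small and $U$ arbitrarily close to $p^*$. The summary constructed there is then optimal for the train and for its mirror image. Hence (c) follows if, for infinitely many $K$, distinct $K$-trains never share an optimal summary. This is the contrapositive of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Under (c), $\lambda$ is smooth, and all its derivatives are bounded and integrable.

**Step 1: (Z) holds with multiplicities.** Let $f=\lambda*\sigma$, where $\sigma$ has at most $r$ sign changes.

If $\gamma>0$, split off half of the Gaussian factor in (2). By (Z), $f$ is a Gaussian convolved with a bounded function $h$ that has at most $r$ zeros. For a suitable $c>0$, the function $e^{c\theta^2}f(\theta)$ is a multiple of $\int e^{2c\theta x}e^{-cx^2}h(x)\,dx$. Laguerre's rule of signs [19] bounds the real zeros of such an integral, with multiplicity, by the number of sign changes of $h$.

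If $\gamma=0$, infinitely many $\rho_i$ are positive, and we discard the others. Suppose that $f$ has a list of $r+1$ zeros, with repetitions. Apply $1\mp\sqrt{\rho_i}\,d/d\theta$, and use Rolle's theorem for $e^{\mp\theta/\sqrt{\rho_i}}f$, which vanishes at $\pm\infty$. Each listed multiplicity drops by one, and a new zero appears in each gap and beyond one end. The new list again has $r+1$ entries. After applying both operators for $i=1,\dots,r$, we obtain $r+1$ distinct zeros of $\lambda_r*\sigma$, where $\hat\lambda_r$ is (2) without its first $r$ factors. This contradicts (Z) for $\lambda_r$.

**Step 2: the skeleton lies in a compact set.** At a fixed point for $\tilde v$ we have $\tilde F(x_j-)\le y_j\le\tilde F(x_j)$. Since $F_\mu$ is continuous, $\mu$ is feasible in (3). Each half-cell has $v_\mu$-mass at least $m/2-2\varepsilon\ge m/4$. So the skeleton is bounded and its gaps are bounded below, in terms of $\lambda,\Theta,m$.

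**Step 3: a certificate.** We follow the Markov–Krein construction [10], with the clustering cost as the objective. Let
$$\mathcal H=\operatorname{span}\{1,\Lambda(x_1-\cdot),\dots,\Lambda(x_{2K-1}-\cdot)\},\qquad\kappa(\theta)=J_{\delta_\theta}(q).$$
Then $J_\nu(q)=\int\kappa\,d\nu$. By Step 1 and Rolle's theorem, a nontrivial combination of the $2K$ generators of $\mathcal H$ has at most $2K-1$ zeros with multiplicity. For $t\in\Theta^K$, Hermite interpolation from $\mathcal H$ at the roots of $\pi_t(\theta)=\prod_i(\theta-t_i)^2$ is therefore uniquely solvable. Denote the interpolant of $\psi$ by $I\psi$.

Put $u=\kappa-I\kappa$. Then $u'=\lambda*\sigma$, where $\sigma$ has density $(-1)^j$ on the $j$th half-cell and has atoms at the skeleton points. Each atom can be joined to the adjacent half-cell of the same sign. Thus $\sigma$ has at most $2K-1$ sign changes, and $u$ has at most $2K$ zeros with multiplicity. These are exactly the roots of $\pi_t$. Since $u\to+\infty$ at infinity, $u/\pi_t$ is positive everywhere.

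Written in divided differences, the interpolation matrix is continuous and invertible in $(q,t)$, including at repeated nodes. The quotient $(\psi-I\psi)/\pi_t$ is a divided difference of order $2K$. By compactness and Step 2, the coefficients of $I\psi$ are at most $C\|\psi\|_{C^{2K}}$ in absolute value, and on $\Theta$
$$u\ge\pi_t/C,\qquad|\psi-I\psi|\le C\|\psi\|_{C^{2K}}\,u.\tag{7}$$

**Step 4: the error bounds.** Let $t$ list the atoms of $\mu$, with repetitions if necessary. Feasibility of $\mu$ and $\mu^\star$ gives $|\int I\psi\,d(\mu^\star-\mu)|\le C\varepsilon\|\psi\|_{C^{2K}}$. Since $\int u\,d\mu=0$ and $\mu^\star$ is optimal,
$$\int u\,d\mu^\star=J_{\mu^\star}(q)-J_\mu(q)-\int I\kappa\,d(\mu^\star-\mu)\le C\varepsilon .$$
Together with (7), this proves the first bound.

For a Chebyshev system of dimension $2K$ on a compact interval, every positive measure has the same integrals as some measure with at most $K$ atoms [10, Ch. II]. Let $\nu$ be such a measure for $\mu^\star$ and $\mathcal H$, and build $u$ at the atoms of $\nu$. Then $\nu$ is feasible, and $\int u\,d\mu^\star=J_{\mu^\star}(q)-J_\nu(q)\le0$. So $\mu^\star$ is supported on those atoms and is a $K$-train.

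Finally, the first bound shows that the first $2K-1$ moments of $\mu^\star$ and $\mu$ differ by at most $C\varepsilon$. The moment comparison theorem of Wu and Yang [12, Section 3] states that $K$-atomic distributions on $[-1,1]$ whose first $2K-1$ moments differ by at most $h$ have EMD $O(Kh^{1/(2K-1)})$. Rescaling $\Theta$ gives the second bound. ∎
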